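# One Mixture Weight Is as Hard to Estimate as All of Them: Minimax Rates under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the weights of the mixture of $M$ known densities that best fits an unknown distribution. The density ratios are at most $G$, and the cross-entropy is $\nu$-strongly convex. If the mixture model is correct, $N$ samples determine any single weight with mean squared error $\Theta(1/(\nu N))$, whatever the value of $M$. We show that under misspecification, a single weight is as hard to estimate as the whole vector. For $M\ge (GN)^\rho$ with fixed $\rho>1/2$, both minimax risks have order $\min\{1,\nu^{-1}\sqrt{G\log M/N}\}$, and averaged entropic mirror descent attains this rate. For smaller dictionaries the two risks agree within a factor $O(\log^3M)$.

For large dictionaries we also find the rate at every level of misspecification. Finally, the minimax Kullback–Leibler (KL) error of the weights has order $\log(1+M/\sqrt{\nu N})$. Consequently, no estimator satisfies the $O(1/N)$ weight guarantees recently stated for stochastic mirror descent under these assumptions.

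## I. Introduction

We study how accurately $N$ independent samples determine the weights $\mathbf m^*$ of the best mixture from a known dictionary. Ahmadypour, Javidi and Koushanfar [1] estimate these weights by stochastic mirror descent (SMD). They allow a very large dictionary and do not require the data to come from a mixture. They bound the excess cross-entropy by $G\sqrt{\log M/N}$. They also state bounds of order $G^2/(\nu^2N)$ on the squared Euclidean and KL errors of the weights. We determine what any estimator can achieve under their assumptions.

The closest earlier work is by Dalalyan and Sebbar [2]. They prove lower bounds for estimating the density, and show that maximum likelihood has squared weight error $O(\sqrt{\log M/N})$, with a constant cubic in the density ratio. This order for the whole vector is therefore known. Compton et al. [3] obtain the density rate $M/N$ for correct models without ratio bounds. Neither paper gives the minimax risk of one weight, or the sharp dependence of the weight error on $G$ and $\nu$.

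Misspecification is known to slow log-concave density estimation [4]. Local minimax theory is available for constrained programs under strict complementarity [5]; see [6] for linear programs. Azizian et al. [7] give local upper bounds for entropic mirror methods that deteriorate at the boundary of the simplex.

Our main contribution is a dictionary for which one optimal weight reveals whether many weakly observed means are positive. Estimating that weight is then at least as hard as testing membership in an orthant. For the testing problem we adapt the moment-matching priors of [8], [9] (see also [10]) and the sparse priors of [11]. The matching upper bounds adapt known techniques, which we credit where they are used.

**Notations:** $\Delta_M$ is the probability simplex and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $A\asymp B$ means $cB\le A\le CB$. We put $u=\sqrt{\nu N}$.

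## II. Problem Statement

Let $\mathbf f=(f_1,\dots,f_M)$ be positive probability densities with respect to a measure $\mu$, and write $Q_{\mathbf m}=\sum_jm_jf_j$. We observe independent samples $\zeta_1,\dots,\zeta_N\sim P$. The target is
$$\mathbf m^*=\arg\min_{\mathbf m\in\Delta_M}F(\mathbf m),\qquad F(\mathbf m)=-\mathbb E_P\log (Q_{\mathbf m}/f_1).$$
Dividing by $f_1$ only serves to keep $F$ finite. Write $Q^*=Q_{\mathbf m^*}$ and $\mathcal E(\mathbf m)=F(\mathbf m)-F(\mathbf m^*)$. The assumptions of [1], in quantitative form, are as follows.

**Assumption II.1.** $f_i\le Gf_j$ for all $i,j$.

**Assumption II.2.** $\nabla^2F(\mathbf m)=\mathbb E_P[\mathbf f\mathbf f^\top/Q_{\mathbf m}^2]\succeq\nu I$ for all $\mathbf m\in\Delta_M$.

The minimizer is then unique. It is characterized by
$$\mathbb E_P[f_j/Q^*]\le1\quad\text{for all }j,\tag{1}$$
and it satisfies
$$\mathcal E(\mathbf m)\ge\tfrac\nu2\|\mathbf m-\mathbf m^*\|^2.\tag{2}$$

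For $\varepsilon\in[0,\infty]$, let $\mathcal P_\varepsilon(\mathbf f)$ contain the distributions that satisfy Assumption II.2 and $\mathrm{KL}(P\|Q^*)\le\varepsilon$. Thus $\varepsilon=0$ means that the model is correct, and $\varepsilon=\infty$ is the setting of [1]. Define
$$\mathcal R_{\rm one}(\varepsilon)=\sup_{\mathbf f}\ \inf_{\hat{\mathbf m}}\ \sup_{P\in\mathcal P_\varepsilon(\mathbf f)}\mathbb E(\hat m_1-m_1^*)^2 .$$
Here $\mathbf f$ ranges over dictionaries that satisfy Assumption II.1. The estimator takes values in $\Delta_M$ and may know $\mathbf f,G,\nu,\varepsilon$. Define $\mathcal R_{\rm vec}$ and $\mathcal R_{\rm KL}$ in the same way, with losses $\|\hat{\mathbf m}-\mathbf m^*\|^2$ and $\mathrm{KL}(\mathbf m^*\|\hat{\mathbf m})$. All three risks are nondecreasing in $\varepsilon$.

Throughout we assume
$$M\ge3,\qquad G\ge4,\qquad 0<\nu\le10^{-6},\qquad N\ge1/\nu.$$
Assumption II.2 at a vertex already forces $\nu\le1$. We have not optimized the constant $10^{-6}$.

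## III. A Dictionary with One Hard Weight

Take real numbers $k\ge1$ and $z>0$ with
$$kz^2\le\nu,\qquad (kz)^2\le G/20,\tag{3}$$
and set
$$h=100\sqrt\nu,\qquad \sigma=\max\{h,kz\},\qquad \lambda=\sigma/\sqrt k,\qquad a=\sigma z.$$
These definitions give
$$\lambda\le h\le \tfrac1{10},\qquad \sigma^2\le G/20,\qquad a\le\lambda^2,\qquad a\le h\lambda/100.\tag{4}$$

Let $n=\lfloor (M-1)/2\rfloor$ and $n'=M-1-n$. Under $\mu$, a sample point has the following independent coordinates:

- uniform signs $\eta,\ s_0,\dots,s_n,\ s'_1,\dots,s'_{n'}$;
- variables $\xi_1,\dots,\xi_n\in\{-\frac14,4\sigma^2\}$ with mean zero, and hence with variance $\sigma^2$.

Let $\bar s'$ be the average of the $s'_j$. The dictionary, with the target listed first, is
$$\begin{aligned}
\text{target:}&& f_0&=1+hs_0+h\eta,\\
\text{noisy:}&& f_j&=1+hs_j+\xi_j-\lambda\eta, &&1\le j\le n,\\
\text{quiet:}&& f'_j&=1+h(s'_j-\bar s'), &&1\le j\le n'.
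\end{aligned}$$
For $\|\mathbf b\|_\infty\le\min\{\frac14,4\sigma^2\}$, let $P_{\mathbf b}$ have density $\prod_j(1+b_j\xi_j/\sigma^2)$. The coordinates remain independent, and the only change is that $\xi_j$ has mean $b_j$.

The quiet components average to the constant $1$, so they hold mass without adding variance. Mass moves to the noisy components when their means $b_j$ are positive. Each of them brings a small multiple of $\eta$ into the mixture, and only the target can cancel it.

**Lemma III.1.** Let $x(\mathbf b)$ be the optimal weight of $f_0$ under $P_{\mathbf b}$.

1. Assumptions II.1 and II.2 hold, and $\mathrm{KL}(P_{\mathbf b}\|Q^*)\le\|\mathbf b\|^2/\sigma^2$.
2. If all $b_j\le0$, then $x(\mathbf b)=0$.
3. If all $b_j\le a$, with equality for at least $k$ indices, then $x(\mathbf b)\ge x_0:=10^{-6}z\sqrt{k/\nu}$.

This lemma and the results below are proved in the Appendix.

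## IV. Main Results: Minimax Rates

For $v>0$, define
$$\Lambda_v=\log\Big(e\max\Big\{1,\frac M{\sqrt{vN}}\Big\}\Big),\qquad \psi(v)=\min\Big\{\frac MN,\sqrt{\frac{v\Lambda_v}N}\Big\}.$$
We first record the upper bounds that our construction will match.

**Proposition IV.1.** Some estimator has $\mathbb E\,\mathcal E(\hat{\mathbf m})\le8\psi(G)$ for every $P\in\mathcal P_\infty(\mathbf f)$.

Suppose also that $N\ge G\log M$. Run Exp-SMD from the uniform vector:
$$m_j^{t+1}\propto m_j^t\exp\big(\gamma f_j(\zeta_{t+1})/Q_{\mathbf m^t}(\zeta_{t+1})\big),\qquad\gamma=\sqrt{\log M/(GN)}.$$
The average of $\mathbf m^0,\dots,\mathbf m^{N-1}$ has expected excess cross-entropy at most $2\sqrt{G\log M/N}$.

One can bound the error of a single weight by applying (2) and discarding the other $M-1$ coordinates. Our main theorem shows that, in the worst case, this loses almost nothing.

**Theorem IV.2.** For every $\varepsilon\ge M\log M/N$, including $\varepsilon=\infty$,
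$$c\Big(\frac{\Lambda_G}{\log(eM)}\Big)^3\min\Big\{1,\frac{\psi(G)}\nu\Big\}\le\mathcal R_{\rm one}(\varepsilon)\le\mathcal R_{\rm vec}(\varepsilon)\le C\min\Big\{1,\frac{\psi(G)}\nu\Big\}.$$

If $M\ge(GN)^\rho$ with $\rho>1/2$, then $\Lambda_G/\log(eM)\ge1-1/(2\rho)$. The bounds then match up to a constant depending only on $\rho$.

The next theorem shows that misspecification causes this difficulty, and measures how much of it is needed.

**Theorem IV.3.** For a correct model,
$$\mathcal R_{\rm one}(0)\asymp\frac1{\nu N},\qquad \mathcal R_{\rm vec}(0)\asymp\min\Big\{1,\frac{\psi(\nu)}\nu\Big\}.$$
If $M\ge(GN)^2$, then for every $\varepsilon\in[0,\infty]$,
$$\mathcal R_{\rm one}(\varepsilon)\asymp\min\Big\{1,\ \frac1\nu\Big(\frac1N+\min\{\varepsilon,\psi(G)\}\Big)\Big\}.$$
The upper bound in the last display holds for every $M$.

The KL error of the weights behaves differently. Its order depends on neither $G$ nor $\varepsilon$.

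**Theorem IV.4.** For every $\varepsilon\in[0,\infty]$,
$$\mathcal R_{\rm KL}(\varepsilon)\asymp\log\Big(1+\frac M{\sqrt{\nu N}}\Big).$$

## V. Consequences for Stochastic Mirror Descent

For $M\ge(GN)^\rho$ with fixed $\rho>1/2$, and $N\ge G\log M/\nu^2$, the minimax squared errors have the following orders.

| | Correct model | Arbitrary $P$ |
|---|---|---|
| One weight | $1/(\nu N)$ | $\nu^{-1}\sqrt{G\log M/N}$ |
| All weights | $\sqrt{\log M/(\nu N)}$ | $\nu^{-1}\sqrt{G\log M/N}$ |

For example, fix $G$ and $\nu$, and take $M=\lceil N^{3/4}\rceil$. A misspecification of $O(N^{-1/4}\log N)$, which tends to zero, already raises the root mean squared error of one weight from order $N^{-1/2}$ to order $(\log N/N)^{1/4}$.

We now compare with the three guarantees in [1]. We read $\nu$ as a known lower bound on the curvature, as is needed to set the step sizes there.

**Cross-entropy.** The factor $G$ in [1, Proposition IV.1] can be reduced to $\sqrt G$ by enlarging the step size. By (2) and Theorem IV.2, no estimator of the weights improves this order in the regime of the table. In that regime, averaged Exp-SMD is minimax optimal for the cross-entropy, the weight vector and a single weight at once.

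**Euclidean error.** The proof of [1, Theorem IV.2] uses $G^2$ to bound the mean squared Euclidean norm of the stochastic gradient. Assumption II.1 only gives $MG^2$. Theorem IV.2 above shows that the stated assumptions allow no $O(1/N)$ bound independent of $M$, even for one coordinate. However, the dependence on $\nu^{-2}$ in the sample complexity is necessary. Reaching a small constant error with a large dictionary takes order $G\log M/\nu^2$ samples.

**KL error.** Step 4 in the proof of [1, Theorem IV.3] uses strong convexity relative to KL, which does not follow from Assumption II.2. By Theorem IV.4, the optimal rate is $N^{-1/2}$ already for three components and a correct model. No change of step size, mirror map or estimator restores the rate $1/N$.

## VI. Conclusion and Future Work

Under bounded ratios and strong convexity, misspecification can remove the whole advantage of estimating only one mixture weight. For the full vector and large dictionaries, it costs a factor $\sqrt{G/\nu}$.

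Theorem IV.2 leaves a gap of up to $\log^3M$ for smaller dictionaries, and we do not know the exact order there. Our lower bounds are also worst-case over dictionaries. It remains open whether structured families, such as the multiscale Gaussian kernels of [1], contain equally hard weights.

## VII. Appendix

### A. Proof of Lemma III.1

**Step 1: Ratios and misspecification.** Every component integrates to one and takes values in $[\frac12,\frac65+4\sigma^2]$. The ratios are therefore at most $2.4+8\sigma^2\le G$. The uniform mixture of the quiet components is $\mu$, so
$$\mathrm{KL}(P_{\mathbf b}\|Q^*)\le\mathrm{KL}(P_{\mathbf b}\|\mu)\le\|\mathbf b\|^2/\sigma^2.$$
The last step bounds KL by $\chi^2$ in each coordinate.

**Step 2: Strong convexity.** Fix $\mathbf m\in\Delta_M$ and a vector $\mathbf v$ with entries $v_0,v_j,v'_j$. Let $\bar v'$ be the average of the $v'_j$, and put
$$Y=v_0+\sum_{j=1}^nv_j(1+\xi_j)+n'\bar v',\qquad V=\sum_{j=0}^nv_j^2+\sum_{j=1}^{n'}(v'_j-\bar v')^2.$$
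Then $\|\mathbf v\|^2=V+n'(\bar v')^2$. Averaging over the signs gives
$$\mathbb E[(\mathbf v^\top\mathbf f)^2\mid\boldsymbol\xi]\ge Y^2+h^2V.$$

Each $1+\xi_j$ is positive and has mean at most $5/4$. By Markov's inequality, with probability at least $1/2$ we have both
$$\sum_{j=1}^nm_j(1+\xi_j)\le5\quad\text{and}\quad\sum_{j=1}^n|v_j|(1+\xi_j)\le5\sum_{j=1}^n|v_j|.$$
On this event $Q_{\mathbf m}\le7$ for all values of the signs. Since $n\le n'$, on the same event
$$n'(\bar v')^2\le\frac3{n'}\Big(Y^2+v_0^2+25n\sum_{j=1}^nv_j^2\Big)\le3Y^2+75V,$$
so $\|\mathbf v\|^2\le76(Y^2+V)$. Hence
$$\mathbf v^\top\nabla^2F(\mathbf m)\mathbf v\ge\frac{h^2}{2\cdot49\cdot76}\|\mathbf v\|^2\ge\nu\|\mathbf v\|^2.$$

**Step 3: Nonpositive means.** If all $b_j\le0$, every component has $P_{\mathbf b}$-mean at most one. The uniform quiet mixture then satisfies (1), so $x(\mathbf b)=0$.

**Step 4: A covariance identity.** Assume the hypothesis of part 3. Write $x=x(\mathbf b)$, let $T$ be the total optimal weight of the noisy components, and set $\alpha=\mathbb E[1/Q^*]$. Since $\mathbb EQ^*\le1+aT$, Jensen's inequality gives $\alpha\ge1/(1+aT)$.

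The function $Q^*$ is affine in the coordinates of the sample point. Let $X$ be one coordinate, with coefficient $w$. Let $Q^+,Q^-$ be $Q^*$ with $X$ set to each of its two values. Conditioning on the other coordinates gives
$$\mathbb E[X/Q^*]=\alpha\,\mathbb EX-w\operatorname{Var}(X)\beta_X,\qquad\beta_X=\mathbb E\frac1{Q^+Q^-}\le4.\tag{5}$$
For $X=\eta$ we have $w=hx-\lambda T$. The arithmetic–geometric mean inequality and Jensen's inequality give $\beta_\eta\ge(\mathbb EQ^*)^{-2}\ge\frac12$. Also,
$$\operatorname{Var}(\xi_j)=(4\sigma^2-b_j)(\tfrac14+b_j)\le2\sigma^2.$$

**Step 5: The noisy components receive mass.** Choose $j$ with $b_j=a$ and $m_j^*\le T/k$. By (1), (5) and $h\le\sigma$,
$$1\ge(1+a)\alpha-12\sigma^2m_j^*-4\lambda^2T\ge1+\tfrac a2(1-T)-16\lambda^2T.$$
Since $a\le\lambda^2$, it follows that $T\ge a/(33\lambda^2)$.

**Step 6: The target receives mass.** Applying (1) and (5) to $f_0$ gives
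$$1\ge\alpha-h^2x\beta_{s_0}-h(hx-\lambda T)\beta_\eta\ge1-aT-8h^2x+\tfrac12h\lambda T.$$
Since $a\le h\lambda/4$,
$$x\ge\frac{\lambda T}{32h}\ge\frac a{1056\,h\lambda}=\frac{z\sqrt k}{105600\sqrt\nu}\ge x_0.\qquad\blacksquare$$

**Reduction to testing.** Suppose two priors on $\mathbf b$ have the following properties.

- Both are supported where $P_{\mathbf b}$ is defined and $\|\mathbf b\|^2\le\sigma^2\varepsilon$.
- The first always satisfies the hypothesis of part 2.
- The second satisfies the hypothesis of part 3 with probability at least $3/4$.
- The induced laws of the $N$ samples are within $1/4$ in total variation.

For any estimate $\hat x$, the test $\{\hat x\ge x_0/2\}$ has error probabilities that sum to at least $3/4$. So under one of the priors, $|\hat x-x(\mathbf b)|\ge x_0/2$ with probability at least $1/4$. Therefore
$$\mathcal R_{\rm one}(\varepsilon)\ge c\,kz^2/\nu.\tag{6}$$

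### B. Lower bounds for a correct model

We prove the three lower bounds at $\varepsilon=0$ in Theorems IV.3 and IV.4.

**Setup.** Take $f_j=1+2\sqrt\nu\,s_j$, where $s_1,\dots,s_M$ are independent uniform signs under $\mu$. All mixtures lie in $[0.998,1.002]$, and $\int(\mathbf v^\top\mathbf f)^2d\mu\ge4\nu\|\mathbf v\|^2$. So both assumptions hold for every $P=Q_{\mathbf w}$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(Q_{\mathbf w}^{\otimes N}\|Q_{\mathbf w'}^{\otimes N})\le5u^2\|\mathbf w-\mathbf w'\|^2.\tag{7}$$

**Step 1: One weight.** Compare $(1,0,\dots,0)$ with $(1-\delta,\delta,0,\dots,0)$, where $\delta=1/(10u)$. The divergence (7) is at most $0.1$. The two-point method gives $\mathcal R_{\rm one}(0)\ge c/u^2$.

**Step 2: A block prior.** Suppose that integers $d\ge1$, $q\ge2$ and a number $\delta>0$ satisfy
$$dq\le M-1,\qquad d\delta\le1,\qquad10u^2\delta^2\le\tfrac14\log q.$$
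Take $d$ disjoint blocks of $q$ indices. Independently in each block, put weight $\delta$ on a uniform index $J_i$. Put the remaining mass on an index outside the blocks.

By (7), given the other indices, the data carry at most $10u^2\delta^2$ nats of information about $J_i$. Hence $H(J_i\mid\text{data})\ge\frac34\log q$.

By Fano's inequality, every guess of $J_i$ is wrong with probability at least $1/10$. If the largest estimated weight in a block gives a wrong guess, the squared error in that block is at least $\delta^2/2$. Thus $\mathcal R_{\rm vec}(0)\ge d\delta^2/20$.

Next, write $\mathrm{KL}(\mathbf m^*\|\hat{\mathbf m})$ as the sum of the nonnegative terms $m_j^*\log(m_j^*/\hat m_j)-m_j^*+\hat m_j$. If block $i$ has estimated mass $t_i$, it contributes at least $\delta\log(t_i/\hat m_{J_i})$. The expectation of this quantity is at least $\delta H(J_i\mid\text{data})$. Thus $\mathcal R_{\rm KL}(0)\ge\frac34d\delta\log q$.

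**Step 3: Parameters.** If $M\le20u$, take $q=2$, $d=\lfloor(M-1)/2\rfloor$ and $\delta=1/(10u)$. The two bounds are at least $cM/u^2$ and $cM/u$.

If $M>20u$, take
$$q=\Big\lfloor\frac{M-1}{\lceil8u\rceil}\Big\rfloor,\qquad d=\Big\lceil\frac{8u}{\sqrt{\log_2q}}\Big\rceil,\qquad\delta=\frac1d.$$
Then $q\ge\max\{2,M/(19u)\}$, so $\log q\ge\Lambda_\nu/7$. The two bounds are at least $c\min\{1,\sqrt{\Lambda_\nu}/u\}$ and $c\Lambda_\nu$. In both cases these imply the stated rates. $\blacksquare$

### C. Proof of Proposition IV.1

Write $R_{\mathbf m}=Q_{\mathbf m}/Q^*$. By (1), $\mathbb ER_{\mathbf m}\le1$.

**Step 1: The bound $8M/N$.** We use a tempered form of the progressive mixture rule [13], [14], together with a volume argument like the one in [3]. For $y\ge0$,
$$y-1\le\tfrac14(y^2-1)+\tfrac12\log\tfrac{1+y^2}2.$$
Indeed, the right side minus the left side vanishes at $1$ and has derivative $(y-1)(y^2-y+2)/(2+2y^2)$. Put $\mathcal E'(\mathbf m)=\mathcal E((\mathbf m+\mathbf m^*)/2)$. Taking $y=\sqrt{R_{\mathbf m}}$ gives $\mathbb E\sqrt{R_{\mathbf m}}\le e^{-\mathcal E'(\mathbf m)/2}$.

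Let $\pi$ be uniform on $\Delta_M$, and let
$$Z_t=\int\prod_{i\le t}\sqrt{R_{\mathbf m}(\zeta_i)}\,d\pi(\mathbf m).$$
Let $\mathbf w^t$ be the mean of the corresponding normalized measure. It does not depend on $Q^*$. Concavity gives $Z_{t+1}/Z_t\le\sqrt{R_{\mathbf w^t}(\zeta_{t+1})}$. With $N_0=\lfloor N/2\rfloor$, we obtain
$$\frac12\sum_{t=N_0}^{N-1}\mathbb E\,\mathcal E(\mathbf w^t)\le\mathbb E\log Z_{N_0}-\mathbb E\log Z_N\le\log\frac{\int e^{-N_0\mathcal E'/2}d\pi}{\int e^{-N\mathcal E/2}d\pi}.$$
The second step applies Jensen's inequality to the logarithm and to the convex map $g\mapsto\log\int e^gd\pi$.

Restrict the denominator to the image of $\mathbf m\mapsto\mathbf m^*+(\mathbf m-\mathbf m^*)/6$. At the image of $\mathbf m$, the value of $\mathcal E$ is at most $\mathcal E'(\mathbf m)/3$. Since $N_0\ge N/3$, the ratio is at most $6^{M-1}$. The average of $\mathbf w^{N_0},\dots,\mathbf w^{N-1}$ therefore has expected excess at most $4M\log6/N\le8M/N$.

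**Step 2: The case $M>\sqrt{GN}$.** We use Maurey's sampling argument, as in [15]. If $\Lambda_G>GN$, the trivial bound $\mathcal E\le\log G\le\psi(G)$ suffices. Otherwise let $\kappa=\lceil\sqrt{GN/\Lambda_G}\rceil\le M$. The grid of weight vectors with entries in $\kappa^{-1}\mathbb Z$ has at most $(2eM/\kappa)^\kappa\le e^{2\kappa\Lambda_G}$ points.

Let $\tilde{\mathbf m}$ be the empirical distribution of $\kappa$ draws from $\mathbf m^*$. Fix $\zeta$ and put $y=\min_jf_j/Q^*$. Then $R_{\tilde{\mathbf m}}$ is an average of $\kappa$ independent variables in $[y,Gy]$ with mean one, so its variance is at most $Gy/\kappa$. Since $-\log R\le1-R+(R-1)^2/R$, some grid point has excess at most $G/\kappa$.

Run the Bayes predictor with the uniform prior on the grid. Its cumulative log loss exceeds that of any grid point by at most $2\kappa\Lambda_G$. The average of its weight vectors thus has expected excess at most $G/\kappa+2\kappa\Lambda_G/N\le5\psi(G)$.

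**Step 3: Exp-SMD.** We use the standard second-order bound for exponential weights [16]. Put $\mathbf g=\mathbf f(\zeta_{t+1})/Q_{\mathbf m^t}(\zeta_{t+1})$. Then $\sum_jm_j^tg_j=1$ and $0\le g_j\le G\le1/\gamma$, so $\sum_jm_j^tg_j^2\le G$. Using $e^y\le1+y+y^2$ on $[0,1]$,
$$\mathrm{KL}(\mathbf m^*\|\mathbf m^{t+1})-\mathrm{KL}(\mathbf m^*\|\mathbf m^t)\le\gamma\langle\mathbf m^t-\mathbf m^*,\mathbf g\rangle+\gamma^2G.$$
Take expectations, sum over $t$, and use convexity. The expected excess of the average is at most $\log M/(\gamma N)+\gamma G$. $\blacksquare$

### D. Proof of Theorem IV.2

The upper bound follows from Proposition IV.1, (2) and the diameter of the simplex. For $M<2\cdot10^4$, the lower bound follows from $\mathcal R_{\rm one}(0)\ge c/u^2$ and $\psi(G)\le M/N$. Assume now that $M\ge2\cdot10^4$.

**Step 1: Parameters.** Let $r=\min\{\nu,\psi(G)\}$. Let $k$ be the smallest real number $k\ge1$ with $k\log(eM/k)\ge Nr/200$, and put $\ell=\log(eM/k)$.

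Since $Nr\le M$, we have $k\le M/200$. The number $k_1=\min\{M,\sqrt{GN}\}$ satisfies $k_1\log(eM/k_1)=k_1\Lambda_G\ge N\psi(G)$. Hence $k\le k_1$ and $\ell\ge\Lambda_G$. Set
$$L=\lceil\log M\rceil,\qquad\theta=\frac\ell{4L},\qquad z^2=\frac{10^{-5}\theta^3r}k.$$
Since $\ell\le L+1$ and $L\le\ell+\log k\le\ell k$, we have $1/(4k)\le\theta\le1/2$.

The first condition in (3) is immediate. For the second, it suffices to show $rk\le G$. This is clear if $k=1$. Otherwise $k\ell=Nr/200$, so $rk\le N\psi(G)^2/\Lambda_G\le G$.

**Step 2: The range of the means.** Use the dictionary of Section III, and let $A=a/\theta^2\ge a$. From $1/k\le4\theta$ we get $z\le\theta^2h$, so $A\le\sigma h\le\sigma^2$. If $\sigma=h$, this also gives $A\le1/4$. If $\sigma=kz$, then $A=10^{-5}\theta r\le1/4$. So $P_{\mathbf b}$ is defined whenever $\|\mathbf b\|_\infty\le A$. Moreover,
$$\frac{NA^2}{\sigma^2}=\frac{10^{-5}Nr}{\theta k}\le\frac L{25}.\tag{8}$$
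For such $\mathbf b$, it follows that $\|\mathbf b\|^2/\sigma^2\le nL/(25N)\le M\log M/N\le\varepsilon$.

**Step 3: Matching moments.** Let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$. Map its $L+1$ extremal points affinely from $[-1,1]$ to points $y_i\in[-A,0]$. Let $w_i$ be the Lagrange weights for extrapolating from these points to $a$. Their signs alternate in the same way as the extremal values, so
$$\sum_i|w_i|=\mathsf T_L(1+2\theta^2)\le\cosh(2L\theta)\le e^{\ell/2}.$$

The signed measure $\delta_a-\sum_iw_i\delta_{y_i}$ annihilates all polynomials of degree at most $L$. Normalize its positive and negative parts to probability measures $\pi_1$ and $\pi_0$. Their first $L$ moments agree. The measure $\pi_0$ is supported on $[-A,0]$, and $\pi_1$ on $[-A,0]\cup\{a\}$. The mass at $a$ is
$$p=\pi_1(\{a\})=\frac2{1+\sum_i|w_i|}\ge e^{-\ell/2}=\sqrt{\frac k{eM}}.$$

Use the priors $\pi_0^{\otimes n}$ and $\pi_1^{\otimes n}$. Since $n\ge M/4$, we have $np\ge\sqrt{Mk}/7\ge\max\{2k,16\}$. By Chebyshev's inequality, under the second prior at least $k$ coordinates equal $a$ with probability at least $3/4$.

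**Step 4: Indistinguishability.** Consider the $N$ observations of one coordinate $\xi_j$. Their likelihood ratios at means $b$ and $b'$ have inner product $(1+bb'/\sigma^2)^N$ under the base measure. The squared $L^2$ distance between the two mixed likelihood ratios is therefore
$$\sum_{i=0}^N\binom Ni\sigma^{-2i}\Big(\int b^i\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{i>L}\frac{(L/25)^i}{i!}\le9^{-L}.$$
Here we used (8) and $i!\ge(i/e)^i$. Under each prior the $n$ coordinates are independent, and the signs have the same law. So the total variation distance between the laws of the full sample is at most $n3^{-L}/2\le1/4$.

**Conclusion.** By (6), $\mathcal R_{\rm one}(\varepsilon)\ge c\theta^3r/\nu$. Finally, $\theta\ge\Lambda_G/(4\log(eM))$. $\blacksquare$

### E. Proof of Theorem IV.3

**Step 1: The lower bound for $\varepsilon>0$.** Let $M\ge(GN)^2$, so that $M\ge10^{12}$ and $\Lambda_G\le\log M$. Put
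$$r=\min\{\nu,\psi(G),\varepsilon\},\qquad k=\lceil Nr/\log M\rceil,\qquad z^2=r/(40k).$$
Then $rk\le1+G$, so (3) holds. Also $k\le2M^{1/4}$ and $Nz^2\le(\log M)/40$.

The first prior is $\mathbf b=0$. For the second, take $k$ disjoint blocks of $q=\lfloor n/k\rfloor\ge M/(8k)$ noisy indices. Independently in each block, set $b_j=a$ at one uniform index. Set all other means to zero. These means are allowed because $a\le\lambda^2\le\min\{h^2,\sigma^2\}$. They satisfy $\|\mathbf b\|^2/\sigma^2=kz^2\le\varepsilon$.

The $\chi^2$ divergence between the two laws of the sample satisfies
$$1+\chi^2=\Big(1+\frac{(1+z^2)^N-1}q\Big)^k\le\exp(32M^{-19/40})\le\frac54.$$
The total variation distance is thus at most $1/4$, and (6) gives $\mathcal R_{\rm one}(\varepsilon)\ge cr/\nu$. Together with Appendix B, this proves all the lower bounds.

**Step 2: A linear estimator.** We adapt the convex-programming method of [12]. Fix $\varepsilon<\infty$ and a dictionary with $\mathcal P_\varepsilon(\mathbf f)$ nonempty. Consider the vectors $\mathbf w$ for which some $P$ satisfies both Assumption II.2 and $\mathrm{KL}(P\|Q_{\mathbf w})\le\varepsilon$. Let $W$ be the closure of this set. It is convex, because the Hessian is linear in $P$ and KL is jointly convex.

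For such a pair $(P,\mathbf w)$, the squared $L^2$ distance between the square roots of the densities is at most $\varepsilon$. So for $|g|\le1$, with all norms in $L^2$,
$$\|g\|_P\le\|g\|_{Q_{\mathbf w}}+\sqrt\varepsilon,\qquad|\mathbb E_Pg-\mathbb E_{Q_{\mathbf w}}g|\le\sqrt\varepsilon\,\big(\|g\|_P+\|g\|_{Q_{\mathbf w}}\big).\tag{9}$$

For $\mathbf w,\mathbf w'\in W$, define
$$g=\frac{Q_{\mathbf w'}-Q_{\mathbf w}}{Q_{\mathbf w'}+Q_{\mathbf w}},\qquad D(\mathbf w,\mathbf w')=\int g^2(Q_{\mathbf w}+Q_{\mathbf w'})\,d\mu.$$
Assumption II.2 at the midpoint gives $\|g\|_P^2\ge\nu\|\mathbf w-\mathbf w'\|^2/4$. By (9) and continuity, $D\ge\nu\|\mathbf w-\mathbf w'\|^2/8-\varepsilon$ on $W\times W$.

Put $\omega=\varepsilon+1/N$ and $K=(\nu\omega)^{-1/2}$, and fix $j$. Choose $(\mathbf w,\mathbf w')$ to maximize $w'_j-w_j-KD(\mathbf w,\mathbf w')$ over $W\times W$. The maximum $\Phi$ satisfies
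$$\Phi\le2/(K\nu)+K\varepsilon\le3K\omega.$$
With $g$ taken at this pair, first-order optimality gives, for every $\mathbf m\in W$,
$$m_j-K\mathbb E_{Q_{\mathbf m}}[2g-g^2]\le\Phi_1,\qquad-m_j+K\mathbb E_{Q_{\mathbf m}}[2g+g^2]\le\Phi_0.$$
Here $\Phi_1$ and $\Phi_0$ are the values of the left sides at $\mathbf w'$ and $\mathbf w$, respectively. Direct substitution shows that $\Phi_0+\Phi_1=\Phi$.

Set $\varphi_j=2Kg+(\Phi_1-\Phi_0)/2$. The two inequalities yield
$$|\mathbb E_{Q_{\mathbf m}}\varphi_j-m_j|+K\mathbb E_{Q_{\mathbf m}}g^2\le\Phi/2\le\tfrac32K\omega.$$
Apply this at $\mathbf m^*$ and use (9). For every $P\in\mathcal P_\varepsilon(\mathbf f)$, we obtain
$$|\mathbb E_P\varphi_j-m_j^*|\le9\sqrt{\omega/\nu},\qquad\operatorname{Var}_P\varphi_j\le20/\nu.\tag{10}$$
The sample mean of $\varphi_1$, clipped to $[0,1]$, has mean squared error at most $101\omega/\nu$. Together with Proposition IV.1 and (2), this proves the upper bounds on $\mathcal R_{\rm one}$.

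**Step 3: All weights for a correct model.** If $M\le u$, use Proposition IV.1 and (2). If $M>u$ and $\Lambda_\nu>u^2$, the trivial bound suffices.

Otherwise split the sample into $B=2\lceil\Lambda_\nu\rceil+3\le N/2$ groups of size $\lfloor N/B\rfloor$. By (10) with $\varepsilon=0$, each group mean of $\varphi_j$ has mean squared error at most $60B/u^2$. Let $e_j$ be the error of their median, and put $\tau=e\sqrt{240B}/u$. For $y\ge\tau$,
$$\mathbb P(|e_j|>y)\le2^B\Big(\frac{60B}{u^2y^2}\Big)^{B/2}=e^{-B}(\tau/y)^B.$$
Integrating gives $\mathbb E(|e_j|-\tau)_+^2\le e^{-B}\tau^2$.

Project the vector of medians onto $\Delta_M$, and let $\mathbf d$ be the resulting error. Since $\|\mathbf d\|_1\le2$,
$$\|\mathbf d\|^2\le\langle\mathbf e,\mathbf d\rangle\le2\tau+\|(|\mathbf e|-\tau)_+\|\,\|\mathbf d\|.$$
Hence $\mathbb E\|\mathbf d\|^2\le4\tau+Me^{-B}\tau^2$. The quantity $Me^{-B}\tau=e^{\Lambda_\nu-B}\sqrt{240B}$ is bounded by an absolute constant. So the risk is at most $C\sqrt{\Lambda_\nu}/u=C\psi(\nu)/\nu$. $\blacksquare$

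### F. Proof of Theorem IV.4

The lower bound is in Appendix B. For the upper bound, Proposition IV.1 and (2) give an estimator with $\mathbb E\|\hat{\mathbf m}-\mathbf m^*\|^2\le16M/u^2$. Put $y_j=\hat m_j+1/u$, and output $\tilde{\mathbf m}=\mathbf y/(1+M/u)$.

We have $y_j\ge1/u$ and $\|\mathbf m^*-\mathbf y\|^2=\|\mathbf m^*-\hat{\mathbf m}\|^2+M/u^2$. Therefore
$$\sum_j\frac{(m_j^*)^2}{y_j}=\sum_j\frac{(m_j^*-y_j)^2}{y_j}+1-\frac Mu\le1+u\|\hat{\mathbf m}-\mathbf m^*\|^2.$$
Two applications of Jensen's inequality give
$$\mathbb E\,\mathrm{KL}(\mathbf m^*\|\tilde{\mathbf m})\le\log(1+M/u)+\log(1+16M/u)\le17\log(1+M/u).\qquad\blacksquare$$
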